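# Forgetful imitators and five laws of loss in finite symmetric games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who imitates can use only actions that she has recently seen. In repeated totally symmetric games, copying from the last round is known to be unbeatable when the stage game is unexploitable. However, it has not been clear how much a longer memory is worth in other games. Here we let an imitator who knows the stage game choose among the actions used by anybody in the last $m$ rounds. We study the least long-run payoff deficit $\lambda_m$ that she can guarantee against every opponent. We prove that, in every finite totally symmetric game repeated without discounting, $\lambda_m$ obeys one of five laws: it is identically zero, $e^{-\Theta(m)}$, $\Theta(m^{-2})$, $\Theta(m^{-1})$, or $\Theta(1)$. Finitely many linear programs decide which law holds. A two-player game started from a single action obeys the first or the fourth law, and almost every game with more players obeys the first or the last. All five laws occur in one family of three-player games with four actions, and for one member $m^2\lambda_m$ converges to $\pi^2/4$.

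## I. Introduction

Imitation lets a player act without inventing anything, and it is a standard model of boundedly rational behavior [1], [2]. It also makes her dependent on what stays in view. An action that nobody has used for a long time can no longer be copied, although it may be needed later.

One measure of the success of imitation is unbeatability. For finite two-player symmetric games, Duersch, Oechssler and Schipper showed that the Imitate-If-Better (IIB) strategy is unbeatable exactly when there is no generalized rock-paper-scissors subgame [3]. They also characterized the games in which Tit-for-Tat is unbeatable [4]. Ueda introduced unexploitable games with any number of players and proved that IIB is unbeatable in them [5]. He later studied imitation of a player in another group [6]. In these works the imitator copies from the preceding round.

Longer memories have been studied for other purposes, such as equilibrium selection among imitators [7], [8]. The model closest to ours is that of Joosten, Peters and Thuijsman [9] (see also [10]), in which a player permanently loses any action that she has not used for a given number of rounds. They established optimal strategies in several cases of these numbers. In our model, an action is also preserved, or restored, when an opponent uses it. Thus an attack on the imitator can give her the means to defend herself.

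We ask how fast the loss of the best imitator decreases as her memory length $m$ grows. She knows the stage game and may condition on the whole history, but she can only play actions used in the last $m$ rounds. Since one rehearsal every $m$ rounds preserves an action, the order $1/m$ is the natural guess. We show that finite totally symmetric games without discounting admit exactly five answers:
$$0,\qquad e^{-\Theta(m)},\qquad \Theta(m^{-2}),\qquad \Theta(m^{-1}),\qquad \Theta(1).$$
We give a necessary and sufficient condition for each. For instance, a loss that is $o(m^{-1})$ must be $O(m^{-2})$, and a loss that is $o(m^{-2})$ must be exponentially small. To our knowledge, the question of the rate has not been considered before.

Section II describes the repeated game, and Section III collects definitions and known facts. The classification is stated and proved in Section IV. Section V exhibits all five laws, and Section VI discusses what remains open.

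## II. Setup

There are $N\ge2$ players with a common action set $A$ of finite size $L$. The payoff of player $j$ is $s_j:A^N\to\mathbb R$. The game is *totally symmetric*: for every permutation $\pi$ of the players,
$$s_{\pi(j)}(a_1,\dots,a_N)=s_j(a_{\pi(1)},\dots,a_{\pi(N)}).$$
Player 1 is the imitator. A *profile* means a list $z=(a_2,\dots,a_N)$ of actions of her opponents, and $[z]$ is the set of its entries. We write $\Delta(V)$ for the set of probability distributions on $V$. Put
$$d_k(a,z):=s_k(a,z)-s_1(a,z)\quad(k\ne1),\qquad d:=d_2,$$
and extend these functions linearly to distributions. In Section IV the payoffs are rescaled so that $|d_k|\le1$.

Symmetry gives two identities. If $z'$ is obtained from $z$ by exchanging the actions of players 2 and $k$, then
$$d_k(a,z)=d(a,z'),\qquad [z']=[z].\tag{1}$$
For $a,b\in A$ and $w\in A^{N-2}$,
$$d(a,(b,w))=-d(b,(a,w)).\tag{2}$$

The game is played in rounds $t=1,2,\dots$. Past actions are observed, and all players use behavior strategies. Let $x_t$ be the mixed action of player 1 after the realized history, and let $z_t$ be the realized profile. Given the history, her action is independent of $z_t$. Her expected deficit against player $k$ in round $t$ is therefore $\mathbb E[d_k(x_t,z_t)]$. The *loss* of her strategy is
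$$\sup\ \max_{k\neq1}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[d_k(x_t,z_t)],$$
where the supremum is over the strategies of the opponents. A strategy is *unbeatable* if its loss is at most zero. All our lower bounds also hold with $\liminf$ in place of $\limsup$.

## III. Preliminaries

### A. Unexploitable games

**Definition 1.** A profile $z$ *beats* a mixed action $x$ if $d_k(x,z)>0$ for some $k$. A mixed action $x\in\Delta(S)$ is *unbeatable in $S$* if no $z\in S^{N-1}$ beats it. Following [5], the stage game is *unexploitable* if every nonempty $S\subseteq A$ contains a pure action that is unbeatable in $S$.

IIB keeps its action unless some opponent has just earned more. In that case it copies a best-paid opponent, chosen uniformly at random.

**Proposition 1** ([5, Theorem 2]). *In an unexploitable game, IIB is unbeatable from every initial action.*

### B. Imitation with a window

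Fix a nonempty set $R\subseteq A$, whose members are regarded as used in round 0. The *repertoire* $V_t$ is the set of actions used by at least one player in rounds $\max\{0,t-m\},\dots,t-1$.

**Definition 2.** A *window-$m$ imitation strategy* is a behavior strategy of player 1 with $x_t\in\Delta(V_t)$ after every history. We write $\lambda_m(R)$ for the infimum of the losses of these strategies.

Taking $R=\{a\}$ prescribes the initial action $a$. IIB is a window-1 imitation strategy.

The opponents always have a *neutral move*: player 2 draws from $x_t$, and the others take a fixed action of $V_t$. By (2), the expected value of $d$ is then zero. Hence $\lambda_m(R)\ge0$.

### C. Linear inequalities

**Lemma 1** (Farkas; see [11]). *For a real matrix $D$ and a vector $e$, either $Dq\ge e$ for some $q\ge0$, or there is $y\ge0$ with $y^{\top}D\le0$ and $y^{\top}e>0$.*

**Lemma 2** (Hoffman [12]). *Let $f_1,\dots,f_n$ be linear, and suppose that $P=\{x\in\Delta(V):f_i(x)\le0\ \ \forall i\}$ is nonempty. Then there is $\kappa>0$ such that, for all $x\in\Delta(V)$,*
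$$\max\{0,f_1(x),\dots,f_n(x)\}\ge\kappa\min_{p\in P}\|x-p\|_\infty .$$

## IV. Results

The classification rests on two notions. The first describes mixed actions that can be beaten only by giving the imitator a desirable repertoire. Below, a *family* is a collection of nonempty subsets of $A$.

**Definition 3.** For a family $\mathcal X$ and a nonempty $V\subseteq A$, let
$$P_{\mathcal X}(V):=\{x\in\Delta(V): V\cup[z]\in\mathcal X\text{ for every $z$ that beats }x\}.$$

By (1), this is the polytope
$$P_{\mathcal X}(V)=\{x\in\Delta(V): d(x,z)\le0\text{ whenever }V\cup[z]\notin\mathcal X\}.\tag{3}$$

The second notion describes opponents who punish the rehearsal of some actions without using those actions themselves.

**Definition 4.** For nonempty $V,U\subseteq A$, write $V\to U$ if some $q\in\Delta(U^{N-1})$ satisfies
$$d(a,q)\ge0\quad(\forall a\in U),\qquad d(a,q)>0\quad(\forall a\in V\setminus U).\tag{4}$$
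Write $V\Rightarrow U$ if a finite chain of such arrows, possibly empty, leads from $V$ to $U$.

Note that $V\subseteq U$ implies $V\to U$. Indeed, fix $w\in U^{N-2}$. By (2), the matrix $(d(a,(b,w)))_{a,b\in U}$ is skew-symmetric, so its value as a zero-sum game is zero. An optimal strategy of the column player gives $q$.

We define four operators on families:
$$\begin{aligned}
\Phi_0(\mathcal X)&:=\{W: P_{\mathcal X}(\{a\})\ne\emptyset\text{ for some }a\in W\},\\
\Phi_1(\mathcal X)&:=\{W: \text{for some }V\subseteq W,\ P_{\mathcal X}(V)\text{ has an element with support }V\},\\
\Phi_2(\mathcal X)&:=\{W: P_{\mathcal X}(V)\ne\emptyset\text{ for every $V$ with }W\Rightarrow V\},\\
\Phi_3(\mathcal X)&:=\{W: P_{\mathcal X}(V)\ne\emptyset\text{ for some }V\subseteq W\}.
\end{aligned}$$
Each is monotone in $\mathcal X$. The family $\Phi_2(\mathcal X)$ is *closed under arrows*: if it contains $W$ and $W\to U$, then it contains $U$. All four families $\Phi_i(\mathcal X)$ are closed under taking supersets.

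Put $\mathcal F_i^0:=\emptyset$ and $\mathcal F_i^r:=\Phi_i(\mathcal F_i^{r-1})$. This sequence increases, and after at most $2^L$ steps it reaches a family
$$\mathcal F_i=\Phi_i(\mathcal F_i).$$
Every step can be carried out by finitely many linear programs. The use of such fixed points is borrowed from the theory of concurrent games on graphs [13].

**Theorem 1.** *For every finite totally symmetric game, there are constants $c,C>0$ and $\rho\in(0,1)$ such that the following bounds hold for all nonempty $R\subseteq A$ and all $m\ge1$.*

| $i$ | If $R\in\mathcal F_i$ | If $R\notin\mathcal F_i$ |
|---|---|---|
| 0 | $\lambda_m(R)=0$ | $\lambda_m(R)\ge c^m$ |
| 1 | $\lambda_m(R)\le C\rho^m$ | $\lambda_m(R)\ge c/m^2$ |
| 2 | $\lambda_m(R)\le C/m^2$ | $\lambda_m(R)\ge c/m$ |
| 3 | $\lambda_m(R)\le C/m$ | $\lambda_m(R)\ge c$ |

*Consequently $\mathcal F_0\subseteq\mathcal F_1\subseteq\mathcal F_2\subseteq\mathcal F_3$, and as $m\to\infty$,*
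$$\lambda_m(R)=\begin{cases}0&(R\in\mathcal F_0),\\ e^{-\Theta(m)}&(R\in\mathcal F_1\setminus\mathcal F_0),\\ \Theta(m^{-2})&(R\in\mathcal F_2\setminus\mathcal F_1),\\ \Theta(m^{-1})&(R\in\mathcal F_3\setminus\mathcal F_2),\\ \Theta(1)&(R\notin\mathcal F_3).\end{cases}$$

The inclusions follow from the table, because a set in $\mathcal F_i\setminus\mathcal F_{i+1}$ would satisfy incompatible bounds for large $m$. The next two subsections prove the two columns. The index $i$ is dropped when it is fixed.

### A. Upper bounds

We first reduce the problem to a single block of rounds.

**Lemma 3.** *Let $2n-1\le m$ and $\varepsilon\ge0$. Suppose that, for every $r\ge1$ and $W\in\mathcal F^r$, player 1 has a plan for a block of $n$ rounds with the following properties against all opponents. Here $W'$ is the set of actions used by anybody in the block.*

1. *She uses only members of $W$ and actions already used in the block.*
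2. *$W'\in\mathcal F^r$ with probability one.*
3. *For every $k$, the expected sum of $d_k$ over the block is at most $\varepsilon+n\Pr(W'\in\mathcal F^{r-1})$.*

*Then $\lambda_m(R)\le\varepsilon/n$ for every $R\in\mathcal F$.*

*Proof.* Divide time into blocks of length $n$. In each block, let $W$ be the set of actions used in the preceding block, with $W=R$ at the start. Apply the plan for the least $r$ such that $W\in\mathcal F^r$. Since $2n-1\le m$, all members of $W$ stay in the repertoire throughout the block, so this is a window-$m$ imitation strategy.

The index $r$ never increases, and it decreases whenever $W'\in\mathcal F^{r-1}$. That event therefore occurs at most $2^L$ times. The expected sum of $d_k$ over $J$ blocks is at most $J\varepsilon+2^Ln$, which proves the claim. ∎

*Proof of the upper bounds in Theorem 1.* Since $\lambda_m\le1$, we may assume for $i=1,2,3$ that $m$ is large.

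**Case $i=0$.** Every set in $\mathcal F^r$ contains a singleton in $\mathcal F^r$. Player 1 picks $a\in R$ with $\{a\}\in\mathcal F^r$ and repeats it until some profile $z$ beats it. Then $\{a\}\cup[z]\in\mathcal F^{r-1}$, so she can copy an action $b$ with $\{b\}\in\mathcal F^{r-1}$ and continue in the same way. She is beaten fewer than $r$ times, so this window-1 strategy is unbeatable.

**Cases $i=1$ and $i=3$.** Let $n=\lceil m/2\rceil>L$. For $W\in\mathcal F^r$, fix $V\subseteq W$ and $x\in P_{\mathcal F^{r-1}}(V)$, where $x$ has support $V$ if $i=1$. Then $V\in\mathcal F^r$.

Player 1 plays $x$ for $n-L$ rounds. She next plays, one at a time, the members of $V$ that she has not yet played in the block. She fills the remaining rounds with $x$. Thus $W'\supseteq V$, and $W'\in\mathcal F^r$.

If some profile $z$ of the block beats $x$, then $W'\supseteq V\cup[z]$, so $W'\in\mathcal F^{r-1}$. Otherwise $d_k(x,z_t)\le0$ throughout the block. Hence Lemma 3 applies whenever $\varepsilon$ bounds the expected number of members of $V$ missed in the first $n-L$ rounds.

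For $i=3$, take $\varepsilon=L$. For $i=1$, take $\varepsilon=L(1-\mu)^{n-L}$, where $\mu\in(0,1)$ is a lower bound on the positive weights of the finitely many chosen $x$. This gives $C/m$ and $C\rho^m$, respectively.

**Case $i=2$.** Write $\mathcal Y=\mathcal F^r$ and $\mathcal X=\mathcal F^{r-1}$, and let $W\in\mathcal Y$. For each $V\in\mathcal Y$, fix $x_V\in P_{\mathcal X}(V)$. This is possible because $V\Rightarrow V$.

We claim that, for every $U\subseteq A$ with $U\notin\mathcal Y$, there is $y_U\in\Delta(W\cup U)$ such that
$$y_U(W\setminus U)\ge\mu,\qquad d_k(y_U,z)\le0\quad(\forall z\in U^{N-1},\ \forall k),\tag{5}$$
where $\mu\in(0,1]$ depends only on the game.

For $U=\emptyset$, any element of $\Delta(W)$ will do. Otherwise, $W\setminus U$ is nonempty and $W\to U$ fails, by the closure properties of $\mathcal Y$. Apply Lemma 1 to the matrix $D=(d(a,z))$ with rows $a\in W\cup U$ and columns $z\in U^{N-1}$, and to the indicator vector $e$ of $W\setminus U$. A nonnegative solution of $Dq\ge e$ would be nonzero, and after normalization it would give $W\to U$. The second alternative therefore holds. Normalizing $y$ and using (1), we obtain $y_U$. There are finitely many choices of $r,W,U$, so one $\mu$ serves for all of them. This proves the claim.

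Let $\ell=\lfloor m/(2L)\rfloor-1\ge1$ and $n=L(\ell+1)$. The block consists of $L$ *stages* of $\ell$ rounds each, followed by $L$ final rounds.

At the start of a stage, let $U$ be the set of actions used so far in the block. If $U\in\mathcal Y$, player 1 plays $x_W$ throughout the stage. Otherwise she *searches* until somebody uses an action outside $U$, and then plays $x_W$ for the rest of the stage. In a search round with $j$ rounds of the stage left, counting the present one, she plays
$$\Bigl(1-\frac1{\mu j}\Bigr)x_W+\frac1{\mu j}\,y_U\qquad\text{if }\mu j>1,\tag{6}$$
and a pure action in $W\setminus U$ if $\mu j\le1$. Spreading a risky move over the remaining time in this way is familiar from inspection games [14].

Every search ends within its stage and enlarges $U$. Since $\mathcal Y$ contains $A$ and is closed under supersets, the set $U^*$ of actions used in the $L$ stages belongs to $\mathcal Y$. Hence $W'\in\mathcal Y$. If some profile of the stages has beaten $x_W$, she uses the final rounds to play every member of $W$. Otherwise she plays $x_{U^*}$ in the final rounds.

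Let $E$ be the event that a profile of the stages beats $x_W$, or that none does and a profile of the final rounds beats $x_{U^*}$. For such a profile $z$, the set $W'$ contains $W\cup[z]$ in the first case and $U^*\cup[z]$ in the second. Thus $E$ implies $W'\in\mathcal X$.

We assign a cost to each round. A round of the form (6) costs $1/(\mu j)$ if $[z_t]\not\subseteq U$. A search round with $\mu j\le1$ costs 1. Every other round costs nothing. By (5), outside $E$ each $d_k(x_t,z_t)$ is at most the cost of its round. Therefore
$$\sum_t d_k(x_t,z_t)\le n\,\mathbf 1_E+(\text{total cost}).$$

We show by induction on $j$ that the expected remaining cost of a search with $j$ rounds left is at most $1/(\mu j)$. If $\mu j\le1$, the cost is $1\le1/(\mu j)$. If $\mu j>1$, condition on the present profile $z$.

- If $[z]\not\subseteq U$, the search ends at cost $1/(\mu j)$.
- If $[z]\subseteq U$, the round costs nothing, and her own action ends the search with probability at least $1/j$. The expected remaining cost is then at most
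$$\Bigl(1-\frac1j\Bigr)\frac1{\mu(j-1)}=\frac1{\mu j}.$$

Lemma 3 now applies with $\varepsilon=L/(\mu\ell)$, and gives
$$\lambda_m(R)\le\frac1{\mu\ell(\ell+1)}\le\frac C{m^2}.\qquad ∎$$

### B. Lower bounds

*Proof of the lower bounds in Theorem 1.* Fix $i$, let $R\notin\mathcal F$, and write $P=P_{\mathcal F}$. Fix any window-$m$ imitation strategy. Since $x_t$ is then a function of the history, the strategies of the opponents may depend on it. Among the opponents only player 2 will randomize, so no correlation is needed.

Call $z$ *allowed at $V$* if $V\cup[z]\notin\mathcal F$. Such a profile is also allowed at every nonempty subset of $V$. If $V\notin\mathcal F$, every profile in $V^{N-1}$ is allowed at $V$. The opponents will use only profiles allowed at $V_t$. Since $V_{t+1}\subseteq V_t\cup[z_t]$, this keeps $V_t\notin\mathcal F$ forever.

By (3), compactness and the finiteness of $A$, there is $\eta\in(0,1]$ such that
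$$P(V)=\emptyset\quad\text{implies}\quad\max_{z\text{ allowed at }V}d(x,z)\ge\eta\quad(\forall x\in\Delta(V)).\tag{7}$$
We also fix one distribution $q$ for each arrow, and decrease $\eta$ so that it is a lower bound for all the strictly positive quantities in (4).

The *gain* of a round is the conditional expectation of $d$ given the history. Starting from any history with $V_t\notin\mathcal F$, we will construct an *episode* of at most $K$ rounds. All its gains will be nonnegative, and their expected sum will be at least some $G>0$. The opponents pad each episode to length $K$ with neutral moves and then start again. This proves
$$\lambda_m(R)\ge G/K.\tag{8}$$

**Case $i=3$.** Since $V_t\notin\Phi_3(\mathcal F)$, we have $P(V_t)=\emptyset$. By (7), we can take $K=1$ and $G=\eta$.

**Case $i=2$.** Since $V_t\notin\Phi_2(\mathcal F)$, there is a chain
$$V_t=U_0\to U_1\to\dots\to U_J,\qquad P(U_J)=\emptyset.$$
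After deleting repetitions, $J<2^L$. We have $U_J\notin\mathcal F$, since $P(U)=\Delta(U)$ for every $U\in\mathcal F$. The distribution $q_\nu$ for $U_{\nu-1}\to U_\nu$ also shows that $U_{\nu-1}\cup U_\nu\to U_\nu$. As $\mathcal F$ is closed under arrows, none of the sets $U_{\nu-1}\cup U_\nu$ belongs to $\mathcal F$.

The episode has phases $\nu=1,\dots,J$ of $m$ rounds each. Phase $\nu$ begins with the repertoire contained in $U_{\nu-1}$. In each of its rounds the opponents play a profile $z\in U_\nu^{N-1}$ that maximizes $d(x_t,z)$. The repertoire stays in $U_{\nu-1}\cup U_\nu$, so this profile is allowed. Its gain is at least
$$d(x_t,q_\nu)\ge\eta\,x_t(A\setminus U_\nu).\tag{9}$$
If player 1 uses an action outside $U_\nu$, the episode stops. Otherwise, after $m$ rounds, the repertoire is contained in $U_\nu$. If all phases are completed, the opponents gain at least $\eta$ in one more round, by (7) for $U_J$.

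By (9), the expected gain during the phases is at least $\eta$ times the probability that the episode stops early. The last round contributes at least $\eta$ times the complementary probability. Hence (8) holds with $G=\eta$ and $K=2^Lm$.

**Cases $i=1$ and $i=0$.** These cases use the same kind of episode. Let $V\notin\mathcal F$ satisfy $P(V)\ne\emptyset$. Then $|V|\ge2$, because a singleton with nonempty $P$ belongs to $\Phi_i(\mathcal F)=\mathcal F$. For each such $V$, fix $p\in P(V)$ and a target $b\in V$. The target and a threshold $\theta$ are specified below.

In the *waiting move*, player 2 draws from $p$ and the other opponents take a fixed action of $V\setminus\{b\}$. Let $w$ be the list of their actions. By (2) and (3),
$$d(a,(p,w))=-d(p,(a,w))\ge0\qquad(\forall a\in V).$$
So waiting has nonnegative gain while the repertoire is contained in $V$.

The episode consists of phases. Let $V$ be the repertoire at the start of a phase. If $P(V)=\emptyset$, the opponents *attack* with a profile given by (7), and the episode ends. Otherwise they act as follows for up to $m$ rounds.

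- If $x_t(b)\ge\theta$, they attack with a profile that maximizes $d(x_t,z)$ among those allowed at $V$, and the episode ends.
- If $x_t(b)<\theta$, they wait. If anybody uses $b$ in this round, the episode ends in *failure*.

While they wait, the repertoire stays in $V$. After $m$ waiting rounds without failure it is contained in $V\setminus\{b\}$, and a new phase starts. The repertoire can shrink at most $L-1$ times. Hence the episode ends in an attack or a failure within $K=Lm$ rounds.

Let $i=1$. Since $V\notin\Phi_1(\mathcal F)$, no element of $P(V)$ has support $V$. As $P(V)$ is convex, some $b\in V$ has weight zero in all its elements. We take this $b$ as the target. By Lemma 2, whenever $x\in\Delta(V)$ and $x(b)>0$,
$$\max_{z\text{ allowed at }V}d(x,z)\ge\kappa\,x(b).$$
One constant $\kappa\in(0,\eta]$ serves for all $V$. Put $\theta=1/(2Lm)$. Every attack gains at least $\kappa\theta$, and failure has probability at most $Lm\theta=1/2$. By (8),
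$$\lambda_m(R)\ge\frac{\kappa}{4L^2m^2}.$$

Let $i=0$, and put
$$Z:=\{a\in A:P(\{a\})=\emptyset\}.\tag{10}$$
Since $\mathcal F=\Phi_0(\mathcal F)$, the nonempty sets outside $\mathcal F$ are exactly the nonempty subsets of $Z$. At each of them the allowed profiles are exactly those in $Z^{N-1}$. By (7), every $b\in Z$ has a profile $z_b\in Z^{N-1}$ with $d(b,z_b)\ge\eta$.

Choose a target with $p(b)\le1/2$, and put $\theta=1-\eta/4$. If $x_t(b)\ge\theta$, then
$$d(x_t,z_b)\ge(1-\eta/4)\eta-\eta/4\ge\eta/2.$$
Thus every attack gains at least $\eta/2$. In a waiting round, nobody uses $b$ with conditional probability at least $(\eta/4)(1/2)$. By (8),
$$\lambda_m(R)\ge\frac{\eta}{2Lm}\Bigl(\frac\eta8\Bigr)^{Lm}\ge c^m$$
for a suitable $c>0$. ∎

### C. Special classes of games

The first and last laws have descriptions that do not involve fixed points.

**Proposition 2.** *We have $R\notin\mathcal F_0$ if and only if some $S\supseteq R$ has no pure action unbeatable in $S$. We have $R\notin\mathcal F_3$ if and only if some $S\supseteq R$ has no mixed action unbeatable in $S$.*

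*Proof.* Suppose that $S$ has no action of the kind in question. We show by induction that no subset of $S$ lies in $\mathcal F^r$. If this holds for $r-1$, then for $V\subseteq S$ every element of $P_{\mathcal F^{r-1}}(V)$ is unbeatable in $S$. The definitions of $\Phi_0$ and $\Phi_3$ then give the claim for $r$.

Conversely, for $i=0$ take the set $Z$ in (10). For $i=3$, take a maximal set $S\supseteq R$ outside $\mathcal F_3$. The profiles allowed at $S$ are exactly those in $S^{N-1}$, and $P(S)=\emptyset$. ∎

In particular, if from every initial action some imitation strategy with a finite window is unbeatable, then the game is unexploitable. This gives the converse of Proposition 1, which was obtained in [5, Theorem 3] under the assumption that players using different actions never earn equal payoffs.

The next lemma gives a simple obstruction to the three fastest laws.

**Lemma 4.** *Suppose that for every $a\in S$ there is $b\in S$ with $d(a,(b,\dots,b))>0$. Then $\{a\}\notin\mathcal F_2$ for all $a\in S$.*

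*Proof.* Assume that no singleton of $S$ lies in $\mathcal F_2^{r-1}$, and take $a,b$ as in the statement. The profile $(b,\dots,b)$ shows that $\{a,b\}\to\{b\}$. By closure under arrows, $\{a,b\}\notin\mathcal F_2^{r-1}$. The same profile beats $a$, so $P_{\mathcal F_2^{r-1}}(\{a\})=\emptyset$ and $\{a\}\notin\mathcal F_2^r$. Induction on $r$ completes the proof. ∎

**Theorem 2.**

1. *If $N=2$ and $R$ is a singleton, then $\lambda_m(R)$ is identically zero or $\Theta(m^{-1})$.*
2. *Put $B_{ab}:=d(a,(b,\dots,b))$. If all principal minors of $B$ of order at least two are nonzero, then for each $R$, $\lambda_m(R)$ is identically zero or $\Theta(1)$. For $N\ge3$, this assumption holds for Lebesgue-almost every totally symmetric game.*

*Proof.* For $N=2$, the minimax theorem and (2) give an unbeatable mixed action in every nonempty $S$. Thus $R\in\mathcal F_3$ by Proposition 2. If $R\notin\mathcal F_0$, the set $S$ in Proposition 2 satisfies the hypothesis of Lemma 4, so $R\notin\mathcal F_2$. Theorem 1 gives the first statement.

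For the second, let $x$ be unbeatable in $S$, with support $S'$. Fix $w\in (S')^{N-2}$. The numbers $d(x,(b,w))$ for $b\in S'$ are nonpositive, and by (2) their average under $x$ is zero. Hence they all vanish. Taking $w=(b,\dots,b)$ gives $\sum_{a\in S'}x(a)B_{ab}=0$ for every $b\in S'$. The assumption on the minors forces $|S'|=1$. Thus $\mathcal F_0=\mathcal F_3$ by Proposition 2.

For $N\ge3$, distinct ordered pairs $(a,b)$ with $a\ne b$ give distinct multisets $\{a,b,\dots,b\}$. The off-diagonal entries of $B$ are therefore independent linear functions of the payoffs. Each principal minor of order at least two contains the monomial of a cyclic permutation. It is thus a nonzero polynomial, and it vanishes only on a null set. ∎

## V. Example

We consider three players and four actions. A player either shows a side of a coin, $\mathsf H$ or $\mathsf T$, or places a bet, $\mathsf h$ or $\mathsf t$. Showing a side always pays 0. The payoff of $\mathsf h$ depends on the unordered pair of the other two actions:

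| Other two actions | $\mathsf{HH}$ | $\mathsf{HT}$ | $\mathsf{Hh}$ | $\mathsf{TT},\mathsf{Th},\mathsf{Tt}$ | otherwise |
|---|---|---|---|---|---|
| Payoff of $\mathsf h$ | $\beta$ | $-\beta$ | $\alpha$ | $-1$ | $0$ |

The payoff of $\mathsf t$ is given by the mirror symmetry $\mathsf H\leftrightarrow\mathsf T$, $\mathsf h\leftrightarrow\mathsf t$.

**Theorem 3.** *In this game the following holds for every initial action $a$.*

| $(\alpha,\beta)$ | $(0,0)$ | $(0,-1)$ | $(0,1)$ | $(1,1)$ | $(-1,1)$ |
|---|---|---|---|---|---|
| $\lambda_m(\{a\})$ | $0$ | $e^{-\Theta(m)}$ | $(\pi^2/4+o(1))\,m^{-2}$ | $\Theta(m^{-1})$ | $\Theta(1)$ |

*Proof.* Suppose that player 1 tosses a fair coin between $\mathsf H$ and $\mathsf T$. An opponent using $\mathsf h$ expects $0$, $-(\beta+1)/2$, $(\alpha-1)/2$ or $-1/2$, according as the third player uses $\mathsf H$, $\mathsf T$, $\mathsf h$ or $\mathsf t$. By mirror symmetry, the fair coin is unbeatable in $A$ in all five games. Hence $\{\mathsf H,\mathsf T\}\in\mathcal F_1^1$.

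**Case $(0,0)$.** No payoff is positive, so neither side of the coin is ever beaten. When only bets are used, all payoffs vanish. The game is unexploitable, and Proposition 2 applies.

**Case $(0,-1)$.** A positive payoff requires both sides of the coin to be present. Thus $\mathsf H$ is beaten only by profiles containing $\mathsf T$, and conversely, so $\{\mathsf H\},\{\mathsf T\}\in\mathcal F_1^2$. A bet is beaten only by profiles containing a side, so $\{\mathsf h\},\{\mathsf t\}\in\mathcal F_1^3$.

On the other hand, $(\mathsf h,\mathsf T)$ beats $\mathsf H$, and $(\mathsf T,\mathsf T)$ beats $\mathsf h$. By symmetry no pure action is unbeatable in $A$, so $\mathcal F_0=\emptyset$.

**Case $(1,1)$.** The cycle $\mathsf H,\mathsf h,\mathsf T,\mathsf t,\mathsf H$ verifies the hypothesis of Lemma 4. It remains to find an unbeatable mixed action in every nonempty $S$.

If $S$ contains both sides, use the fair coin. Otherwise we may assume $\mathsf T\notin S$. Within $S$, the bet $\mathsf h$ then never pays a negative amount, and $\mathsf t$ never pays a positive amount. So $\mathsf h$ is unbeatable if it belongs to $S$. If it does not, then either $S=\{\mathsf t\}$, which is trivial, or $\mathsf H$ is unbeatable in $S$.

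**Case $(-1,1)$.** For $x\in\Delta(\{\mathsf H,\mathsf h\})$, we have $d(x,(\mathsf h,\mathsf H))=x(\mathsf H)$ and $d(x,(\mathsf H,\mathsf h))=x(\mathsf h)$. Neither this set nor its mirror image has an unbeatable mixed action, and Proposition 2 applies.

**Case $(0,1)$.** Here $\mathsf h$ pays 1 against $\mathsf{HH}$, pays $-1$ if $\mathsf T$ is present, and pays 0 otherwise. Put $g_M:=4\sin^2\frac{\pi}{4M+2}$. We prove that, for large $m$,
$$g_{m+2}\le\lambda_m(\{a\})\le g_{m-1}+C\rho^m,\tag{11}$$
which gives the stated asymptotics.

For $M\ge2$, let $\omega=\pi/(2M+1)$ and $\gamma_j=\cos((j+\frac12)\omega)$. Then $\gamma_{-1}=\gamma_0$, $\gamma_M=0$, and $\gamma_{j-2}+\gamma_j=(2-g_M)\gamma_{j-1}$. For $1\le j\le M$, define
$$\xi_j:=1-\frac{\gamma_j}{\gamma_{j-1}},\qquad u_j:=\frac{\gamma_{j-2}}{\gamma_{j-1}}-1.$$
These numbers lie in $[0,1]$ and satisfy
$$u_1=0,\qquad \xi_M=1,\qquad \xi_j=g_M+u_j,\qquad (1-\xi_j)u_{j+1}=\xi_j\ \ (j<M).\tag{12}$$
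The *age* of an action is $j$ if it was last used $j$ rounds ago. Both bounds in (11) use a bounded potential, whose increments telescope and so do not affect long-run averages.

*Upper bound.* Take $M=m-1$. If player 1 starts with a bet, she repeats it until it is beaten. The beating profile contains a side of the coin, which she copies. So we may assume that she starts with $\mathsf H$. She repeats it until it is beaten, which happens only in a round where the three actions are $\mathsf H,\mathsf H,\mathsf h$.

From then on, until $\mathsf T$ is next used, she acts according to the age $j$ of $\mathsf H$. If $j=1$, she plays $\mathsf h$. If $j\ge2$, she plays $\mathsf H$ with probability $\xi_{j-1}$ and $\mathsf h$ otherwise. Since $\xi_{m-1}=1$ and she never plays $\mathsf H$ twice in a row, both actions stay available. In the absence of $\mathsf T$, she earns less than an opponent only if she and another player both use $\mathsf H$, and the deficit is then at most 1.

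Let the potential be 0 at age 1 and $u_{j-1}$ at age $j\ge2$. At age 1, there is no deficit and the potential stays zero. At age $j\ge2$, there are two possibilities for a profile without $\mathsf T$.

- If it contains $\mathsf H$, the expected deficit is at most $\xi_{j-1}$, and the next potential is zero.
- If it does not, there is no deficit, and the expected next potential is at most $\xi_{j-1}$ by (12).

In every case, the expectation of $d_k$ plus the increment of the potential is at most $g_{m-1}$.

Once $\mathsf T$ is used, both sides are available. She plays each once and then follows the block plan of case $i=1$ with the fair coin, whose loss is at most $C\rho^m$. The changes of plan occupy a bounded number of rounds. This proves the upper bound.

*Lower bound.* Take $M=m+2$ and $g=g_{m+2}$. Then
$$u_{m+1}=\frac{\sin3\omega}{\sin2\omega}-1\le\frac12,\qquad (m+1)g\le\frac{\pi^2(m+1)}{(2m+5)^2}<\frac12.\tag{13}$$
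We construct strategies of the opponents under which, in every round, the gain plus the expected increment of a potential is at least $g$.

Suppose that the repertoire is $\{\mathsf H,\mathsf h\}$ and $\mathsf H$ has age $j\le m$. The potential is $u_j$. If $x_t(\mathsf H)\ge\xi_j$, the opponents play $(\mathsf h,\mathsf H)$, gain at least $\xi_j$, and reset the potential to zero. Otherwise they play $(\mathsf h,\mathsf h)$ and gain zero, and the expected next potential is at least $(1-\xi_j)u_{j+1}=\xi_j$. Since $\xi_j=g+u_j$, the required inequality holds.

If $\mathsf H$ reaches age $m+1$, the repertoire is $\{\mathsf h\}$ and the potential is $u_{m+1}$. The opponents now play $(\mathsf T,\mathsf T)$ until the repertoire is $\{\mathsf T\}$. After the first of these rounds, let the potential be $(j-1)g$ when $\mathsf h$ has age $j$. A round in which player 1 uses $\mathsf T$ has $d=0$ and raises the potential by $g$. A round in which she uses $\mathsf h$, including the first, has $d=1$ and lowers the potential by at most $1/2$, by (13). The inequality holds in both cases.

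When the repertoire is $\{\mathsf T\}$, the potential is $mg$. The opponents play $(\mathsf t,\mathsf T)$ and gain $1\ge g+mg$. They then start the mirror image of the procedure at potential zero.

Every singleton repertoire occurs in this cycle, so the construction can start from any initial action. This proves (11). ∎

## VI. Concluding remarks

We have determined, for every finite totally symmetric game without discounting, the order of the least loss of an imitator with window $m$. The five laws correspond to the ways in which she can preserve the actions she needs. She may need only to repeat one action, or her mixing may preserve them except after a long unlucky run. If she must rehearse them, the loss has order $m^{-2}$ or $m^{-1}$, depending on whether the opponents can keep punishing her without restoring a useful repertoire. In the remaining games, some subgame containing her initial repertoire has no unbeatable mixed action.

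Three points remain open. The first concerns constants. Theorem 1 gives orders only, and in the exponential case only the order of $\log\lambda_m$. We have not proved that $\lambda_m^{1/m}$, $m^2\lambda_m$ or $m\lambda_m$ always converges in the corresponding case.

The second concerns perturbations. By Theorem 2, when play starts from a single action, the exponential and inverse-square laws require at least three players and a nongeneric coincidence of payoffs, such as the ties in our example. For fixed $m$, however, changing every payoff by at most $\delta$ changes $\lambda_m$ by at most $2\delta$. It would be interesting to describe how one law crosses over to another as $m$ grows in a slightly perturbed game.

The third concerns large action sets. Our criterion examines all subsets of $A$, and we do not know whether it can be tested efficiently. The gaps between the laws rely on finiteness, in particular through Lemmas 1 and 2, and we make no claim about games with infinitely many actions.
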